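\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dg}{\sqsupseteq}

\begin{document}

\title{The capacity region of less noisy broadcast channels with any number of receivers, to within a factor of $13/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition coding is known to achieve the private-message capacity region of a less noisy discrete memoryless broadcast channel with at most three receivers. We prove that it achieves at least $7/13$ of the region for any number of receivers and any finite alphabets, and at least $7/8$ for four receivers. We also prove that it is exactly optimal for a class of less noisy channels that strictly contains the interleavable ones. The main tool is an inequality showing that an extra output given to the strong receivers can be paid for by an explicit change of weights in the weighted sum rate.
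\end{abstract}

\section{Introduction}

A sender wishes to convey independent, uniformly distributed messages $M_1,\dots,M_k$ over a discrete memoryless broadcast channel (DM-BC) with input $X$ and receivers $Y=(Y_1,\dots,Y_k)$. The alphabets are finite and there is no feedback. A code of length $n$ and rates $R=(R_1,\dots,R_k)$ maps the messages $M_l\in[1:2^{nR_l}]$ to a codeword $X^n$, and receiver $l$ estimates $M_l$ from $Y_l^n$. The capacity region $\Cc(Y)$ is the closure of the set of rates at which the probability that some receiver errs can be made to vanish.

\begin{definition}
Let $G$ and $H$ be receivers with the same input $X$. We write $G\succeq H$, and call $G$ \emph{less noisy} than $H$ \cite{km}, if $I(U;G)\ge I(U;H)$ whenever $U\to X\to(G,H)$ is a Markov chain. We write $G\dg H$ if $H$ is a stochastically degraded version of $G$. A DM-BC is \emph{less noisy} if $Y_1\succeq\cdots\succeq Y_k$.
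\end{definition}

\begin{remark}\label{re:basic}
Both orders are determined by the marginal channels, and $G\dg H$ implies $G\succeq H$. If $G\succeq H$, then conditioning on each value of $W$ gives $I(U;G|W)\ge I(U;H|W)$ for $(U,W)\to X\to(G,H)$. Hence $(G,T)\succeq(H,T)$ for any receiver $T$ that is conditionally independent of $(G,H)$ given $X$. Exchanging one coordinate at a time also gives $G^n\succeq H^n$ for the $n$-fold product channels.
\end{remark}

\begin{definition}
For any list of receivers $Y$, the \emph{superposition region} $\Sc(Y)$ is the closure of the set of $R\ge0$ such that
\begin{equation}\label{eq:S}
R_l\le I(U_l;Y_l|U_{l+1}),\qquad 1\le l\le k,
\end{equation}
for some finite-valued Markov chain $U_k\to\cdots\to U_2\to X\to Y$, where $U_1=X$ and $U_{k+1}$ is constant.
\end{definition}

K\"orner and Marton \cite{km} proved that $\Cc=\Sc$ for less noisy channels with two receivers, and Wang and Nair \cite{wn} proved it for three. They call a less noisy channel \emph{interleavable} if there are virtual receivers with
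\[
V_1\dg\cdots\dg V_{k-1},\qquad Y_l\succeq V_l\succeq Y_{l+1}\quad(1\le l<k).
\]
This always holds for $k\le3$, and their Theorem~2 states that
\begin{equation}\label{eq:wn}
\Cc(Y)=\Sc(Y)\quad\text{for every interleavable }Y.
\end{equation}
The case $k\ge4$ is posed as a problem in \cite{wn} and \cite[Ch.~5]{ek}. The method of \cite{wn} has since been applied to other message sets \cite{sv}. For a general less noisy channel with private messages, applying \eqref{eq:wn} to every triple of receivers and averaging gives $\Cc\subseteq(k/3)\,\Sc$ for $k\ge3$. We know of no better guarantee in the literature.

We replace $k/3$ by the absolute constant $13/7$, and by smaller constants for $k=4,5,6$ (Theorem~\ref{th:main}). For comparison, time division can lose a factor arbitrarily close to $k$ on these channels, as it does when $Y_l$ consists of the first $N^{k-l}$ input bits and $N$ is large. We then prove $\Cc=\Sc$ for a class strictly larger than the interleavable one (Theorem~\ref{th:double}). It includes every less noisy channel whose first $k-1$ receivers split into two degraded sequences, a condition that is vacuous for $k=3$.

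Several of the techniques have earlier sources. Strengthening receivers until a known converse applies is a familiar device \cite{ol,wss}, as is the use of auxiliary receivers \cite{wn,gn}. Rounding to a randomly shifted geometric grid is standard in approximation algorithms; see, for example, \cite{gk}. The proof of Theorem~\ref{th:double} combines the virtual receivers of \cite{wn} with the two-sided conditioning behind the Csisz\'ar sum identity \cite{ck}, in the form of a subadditivity argument as in \cite{ggny}. The main new ingredient is Lemma~\ref{le:pay}, which bounds what the strengthening can gain.

\section{The $k$-receiver less noisy broadcast channel}

Our main result extends the three-receiver theorem to all $k$.

\begin{theorem}\label{th:main}
Every $k$-receiver less noisy DM-BC satisfies
\[
\Sc(Y)\subseteq\Cc(Y)\subseteq\alpha_k\,\Sc(Y),\qquad
\alpha_k=\begin{cases}1,&k\le3,\\ \min\{2k,13\}/7,&k\ge4.\end{cases}
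\]
In particular, if $R$ is achievable by any scheme, then $\frac7{13}R\in\Sc(Y)$, and $\frac78R\in\Sc(Y)$ when $k=4$.
\end{theorem}

The case $k\le3$ is the result of \cite{km,wn}.

\subsection{Achievability}

The inclusion $\Sc\subseteq\Cc$ is the usual superposition argument \cite{wn,ek}. Message $M_l$ selects a $U_l$-codeword, generated conditionally on the $U_{l+1}$-codeword. Receiver $l$ decodes the layers $m=k,k-1,\dots,l$ in turn. Layer $m$ is decoded reliably if $R_m<I(U_m;Y_l|U_{m+1})$. Since $Y_l\succeq Y_m$, this follows from $R_m<I(U_m;Y_m|U_{m+1})$.

\subsection{Converse}

We first put $\Sc$ in a convenient form. A \emph{chain} is a tuple $(U_1,\dots,U_k)$ of finite-valued random variables, jointly distributed with $X$, such that $U_{l+1}$ is a function of $U_l$ and $U_1\to X\to Y$. As before, $U_{k+1}$ is constant. Taking \eqref{eq:S} over all chains gives the same region. Indeed, a Markov chain becomes a chain when $U_l$ is replaced by $(U_l,\dots,U_k)$, and the bounds do not change. Conversely, a chain satisfies $U_k\to\cdots\to U_2\to X$ and $I(U_1;Y_1|U_2)\le I(X;Y_1|U_2)$.

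For any list of receivers and weights $\lambda\ge0$, put
\[
F(\lambda;Y)=\max_{R\in\Sc(Y)}\lambda\cdot R=\sup_{\text{chains}}\ \sum_{l=1}^k\lambda_l\,I(U_l;Y_l|U_{l+1}).
\]
For a less noisy channel we have
\begin{equation}\label{eq:multi}
\Cc(Y)=\operatorname{cl}\bigcup_{n\ge1}\tfrac1n\,\Sc(Y^n).
\end{equation}
Here $\subseteq$ is Fano's inequality with $U_l=(M_l,\dots,M_k)$. The reverse inclusion is achievability for the product channel $Y^n$, which is less noisy by Remark~\ref{re:basic}.

The first lemma lets us delete or repeat receivers.

\begin{lemma}\label{le:select}
Let $Y$ be less noisy, let $\phi:[1:K]\to[1:k]$ be nondecreasing, and set $\phi(K+1)=k+1$. Define $\hat Y_j=Y_{\phi(j)}$ and $\hat R_j=\sum_{\phi(j)\le l<\phi(j+1)}R_l$ for $1\le j\le K$.
\begin{enumerate}
\item If $0\le g_j\le\lambda_{\phi(j)}$ for all $j$, then $F(g;\hat Y)\le F(\lambda;Y)$.
\item If $R\in\Sc(Y)$, then $\hat R\in\Sc(\hat Y)$. If $R\in\Cc(Y)$, then $\hat R\in\Cc(\hat Y)$.
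\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For Part 1, take a chain $\hat U$ for $\hat Y$ and let $U_l=\hat U_{\min\{j:\phi(j)\ge l\}}$. The claim follows from the chain rule, which gives
\[
I(U_l;Y_l|U_{l+1})=\sum_{j:\phi(j)=l}I(\hat U_j;\hat Y_j|\hat U_{j+1}).
\]
For Part 2, take a chain $U$ for $Y$ and let $\hat U_j=U_{\phi(j)}$. With sums over $\phi(j)\le l<\phi(j+1)$,
\[
I(\hat U_j;\hat Y_j|\hat U_{j+1})=\sum_l I(U_l;Y_{\phi(j)}|U_{l+1})\ge\sum_l I(U_l;Y_l|U_{l+1}).
\]
This proves the statement for $\Sc$. Applying it to $Y^n$ and using \eqref{eq:multi} proves it for $\Cc$.
\end{IEEEproof}

\begin{remark}\label{re:weights}
To prove $\Cc(Y)\subseteq\alpha\Sc(Y)$ for a less noisy channel, it is enough to show that
\begin{equation}\label{eq:goal}
\lambda\cdot R\le\alpha F(\lambda;Y)\quad\text{for all }R\in\Cc(Y)\text{ and }0<\lambda_1\le\cdots\le\lambda_k.
\end{equation}
The region $\Sc$ is compact, convex by time sharing, and closed under lowering rates. So it suffices to have this inequality for all positive $\lambda$. Given such a $\lambda$, let $\bar\lambda_l=\max_{m\le l}\lambda_m$, let $\phi$ list the indices at which $\lambda_l=\bar\lambda_l$, and put $g_j=\lambda_{\phi(j)}$. Then $\bar\lambda\cdot R=g\cdot\hat R$ for every $R$, so Lemma~\ref{le:select} gives $F(\bar\lambda;Y)\le F(g;\hat Y)\le F(\lambda;Y)$. As $\lambda\le\bar\lambda$, the inequality for $\bar\lambda$ implies the one for $\lambda$.
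\end{remark}

The next lemma is the key step. It compares two single-letter quantities.

\begin{lemma}\label{le:pay}
Let $Z=(Z_1,\dots,Z_k)$ be any receivers and let $1\le a<b\le k$. Let $T$ be a receiver, conditionally independent of $Z$ given $X$, with $Z_b\succeq T$. Put $Z_m^+=(Z_m,T)$ for $m\le a$ and $Z_m^+=Z_m$ for $m>a$. Given $0<\nu_1\le\cdots\le\nu_k$, define
\[
\mu_m=\frac{\nu_m}{1+\nu_{\min\{m,a\}}/\nu_b}\quad(m<b),\qquad\mu_m=\nu_m\quad(m\ge b).
\]
Then $\mu$ is nondecreasing and $F(\mu;Z^+)\le F(\nu;Z)$.
\end{lemma}
\begin{IEEEproof}
Monotonicity holds because $1/\mu_m=1/\nu_m+1/\nu_b$ for $m\le a$, the denominator is constant for $a\le m<b$, and $\mu_{b-1}\le\nu_b$.

Fix $\epsilon>0$. Choose a chain whose rates $r_m=I(U_m;Z_m^+|U_{m+1})$ satisfy $\mu\cdot r\ge F(\mu;Z^+)-\epsilon$, and put $\delta_m=I(U_m;T|U_{m+1})$. We first bound the $\delta_m$: if they were large, it would be better to hand the inner layers to receiver $b$.

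Fix $j\le a$ and form a new chain by replacing each of $U_{j+1},\dots,U_b$ with $U_j$. The rates with $m<j$ or $m>b$ are unchanged, and those with $j\le m<b$ become zero. The $b$th rate becomes
\[
I(U_j;Z_b|U_{b+1})=r_b+I(U_j;Z_b|U_b)\ge r_b+I(U_j;T|U_b)\ge r_b+\sum_{m=j}^a\delta_m.
\]
The new chain has value at most $F(\mu;Z^+)$, and $\mu_b=\nu_b$. Hence
\[
\nu_b\sum_{m=j}^a\delta_m\le\sum_{m=j}^{b-1}\mu_mr_m+\epsilon.
\]
Multiply by $(\nu_j-\nu_{j-1})/\nu_b\ge0$, where $\nu_0=0$, and sum over $1\le j\le a$. This yields
\begin{equation}\label{eq:leak}
\sum_{m\le a}\nu_m\delta_m\le\sum_{m<b}\frac{\nu_{\min\{m,a\}}}{\nu_b}\,\mu_mr_m+\epsilon=(\nu-\mu)\cdot r+\epsilon.
\end{equation}

We now move $T$ from the outputs into the auxiliaries. Let $\tilde U_m=(U_m,T)$ for $m\le a+1$, and $\tilde U_m=U_m$ otherwise. Since $(U_1,T)\to X\to Z$, this is a chain for $Z$. For $m\le a$ its rates are
\[
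I(\tilde U_m;Z_m|\tilde U_{m+1})=I(U_m;Z_m|U_{m+1},T)=r_m-\delta_m.
\]
Its rate is at least $r_m$ for $m=a+1$, and equals $r_m$ for $m>a+1$. By \eqref{eq:leak},
\[
F(\nu;Z)\ge\nu\cdot r-\sum_{m\le a}\nu_m\delta_m\ge\mu\cdot r-\epsilon\ge F(\mu;Z^+)-2\epsilon.
\]
Letting $\epsilon\to0$ proves the lemma.
\end{IEEEproof}

Repeated use of Lemma~\ref{le:pay} gives a single-letter outer bound.

\begin{lemma}\label{le:outer}
Let $Y$ be less noisy and $0<\lambda_1\le\cdots\le\lambda_k$. Put $\beta_m=\lambda_{m-1}/\lambda_{m+1}$ if $m$ is odd and $3\le m<k$, and $\beta_m=0$ otherwise. Define $\mu$ by
\begin{equation}\label{eq:mu}
\frac1{\mu_m}=\frac{1+\beta_m}{\lambda_m}+\sum_{\substack{m+2\le b\le k\\ b\text{ even}}}\frac1{\lambda_b}.
\end{equation}
Then $\mu\cdot R\le F(\lambda;Y)$ for every $R\in\Cc(Y)$.
\end{lemma}
\begin{IEEEproof}
For even $b$, let $T_b$ have the same marginal channel as $Y_b$. Take these outputs conditionally independent of one another and of $Y$ given $X$. Start from the receivers $Y$ and the weights $\lambda$. For $b=4,6,\dots$ with $b\le k$, in this order, apply Lemma~\ref{le:pay} with $a=b-2$ and $T=T_b$.

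The steps before step $b$ do not alter any receiver or weight with index at least $b-2$. So the hypothesis $Z_b\succeq T_b$ holds at step $b$. That step adds $1/\lambda_b$ to the reciprocals of the weights $1,\dots,b-2$, and multiplies the reciprocal of weight $b-1$ by $1+\lambda_{b-2}/\lambda_b$. The final weights are therefore \eqref{eq:mu}, and $F(\mu;Z)\le F(\lambda;Y)$ for the final receivers
\[
Z_m=\big(Y_m,\ (T_b:\ b\text{ even},\ m+2\le b\le k)\big).
\]

By Remark~\ref{re:basic}, $Z_1\succeq\cdots\succeq Z_k$. For even $m\le k-2$, discarding $Y_m$ from $Z_m$ leaves a copy of $Z_{m+2}$, so $Z_2\dg Z_4\dg\cdots$. Thus $Z$ is interleavable: take $V_l$ to be whichever of $Z_l,Z_{l+1}$ has even index. Since $Z_m$ contains $Y_m$, \eqref{eq:wn} gives $\Cc(Y)\subseteq\Cc(Z)=\Sc(Z)$. Hence $\mu\cdot R\le F(\mu;Z)\le F(\lambda;Y)$.
\end{IEEEproof}

We can now prove \eqref{eq:goal}. Fix $R\in\Cc(Y)$ and $0<\lambda_1\le\cdots\le\lambda_k$.

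\smallskip
\emph{The factor $13/7$ for every $k$.} Lemma~\ref{le:outer} loses little when the weights are far apart, so we round them to a geometric grid. Let $\rho=5/2$, and scale $\lambda$ so that $\lambda_1\ge\rho^3$. For $\tau\in[0,2)$ define
\[
g_j=\rho^{j+\tau},\qquad j(l)=\lfloor\log_\rho\lambda_l-\tau\rfloor\ge1,\qquad K=j(k),
\]
and let $\phi(j)=\min\{l:\lambda_l\ge g_j\}$ for $1\le j\le K$. In the notation of Lemma~\ref{le:select}, we have $g_j\le\lambda_{\phi(j)}$ and $\hat R_j=\sum_{l:j(l)=j}R_l$, with $\hat R\in\Cc(\hat Y)$.

Apply Lemma~\ref{le:outer} to the less noisy channel $\hat Y$ with weights $g$. The resulting weights $\mu$ satisfy
\begin{align*}
g_j/\mu_j&\le1+\rho^{-2}+\rho^{-4}+\cdots=25/21&&(j\text{ even}),\\
g_j/\mu_j&\le1+\rho^{-2}+(\rho^{-3}+\rho^{-5}+\cdots)=649/525&&(j\text{ odd}).
\end{align*}
Set $\gamma_j=21/25$ for even $j$ and $\gamma_j=525/649$ for odd $j$. For every $\tau$,
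\begin{equation}\label{eq:tau}
\sum_{l=1}^k\gamma_{j(l)}\,g_{j(l)}R_l\le\mu\cdot\hat R\stackrel{(a)}{\le}F(g;\hat Y)\stackrel{(b)}{\le}F(\lambda;Y),
\end{equation}
where $(a)$ is Lemma~\ref{le:outer} and $(b)$ is Part 1 of Lemma~\ref{le:select}.

Let $\tau$ be uniform on $[0,2)$. For each $l$, the number $\log_\rho\lambda_l-\tau$ is then uniform modulo $2$. Its fractional part $t$ is uniform on $[0,1)$, the parity of $j(l)$ is uniform and independent of $t$, and $g_{j(l)}=\lambda_l\rho^{-t}$. Consequently
\[
\frac{\mathrm E[\gamma_{j(l)}g_{j(l)}]}{\lambda_l}
=\frac12\Big(\frac{21}{25}+\frac{525}{649}\Big)\frac{1-1/\rho}{\ln\rho}
>0.824\times0.654>\frac7{13}.
\]
Averaging \eqref{eq:tau} over $\tau$ gives $\lambda\cdot R\le\frac{13}7F(\lambda;Y)$.

\smallskip
\emph{The factor $8/7$ for $k=4$.} We may assume $\lambda\cdot R>F(\lambda;Y)$, and scale $\lambda$ so that $\lambda\cdot R-F(\lambda;Y)=1$. Write
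\[
w_l=\lambda_lR_l,\qquad x=\lambda_1/\lambda_2,\qquad y=\lambda_2/\lambda_3,\qquad z=\lambda_3/\lambda_4.
\]
We must show that $w_1+w_2+w_3+w_4\ge8$.

Let $\phi$ omit one index $l\in\{2,3,4\}$. Lemma~\ref{le:select} and the three-receiver theorem give $\lambda\cdot R-(\lambda_l-\lambda_{l-1})R_l\le F(\lambda;Y)$. Thus $x,y,z<1$ and
\begin{equation}\label{eq:merge}
w_2\ge\frac1{1-x},\qquad w_3\ge\frac1{1-y},\qquad w_4\ge\frac1{1-z}.
\end{equation}

Next let $T$ be a conditionally independent copy of $Y_3$. The channel $Y^+=((Y_1,T),Y_2,Y_3,Y_4)$ is interleavable, with $V_1=(Y_1,T)$ and $V_2=V_3=T$. So $R\in\Sc(Y^+)$. Apply Lemma~\ref{le:pay} with $(a,b)=(1,2)$ and with $(a,b)=(1,3)$, and separately apply Lemma~\ref{le:outer}. Each gives an inequality $\mu\cdot R\le F(\lambda;Y)$, that is, $(\lambda-\mu)\cdot R\ge1$. In the third, $\mu_4=\lambda_4$ and $\mu_m\ge\lambda_m/(1+yz)$ for $m\le3$. We obtain, respectively,
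\begin{equation}\label{eq:three}
w_1\ge1+\frac1x,\qquad w_1+w_2\ge1+\frac1{xy},\qquad s:=w_1+w_2+w_3\ge1+\frac1{yz}.
\end{equation}
Together, \eqref{eq:merge} and \eqref{eq:three} imply
\[
s\ge1+\max\Big\{\frac1{x(1-x)},\frac1{xy}\Big\}+\frac1{1-y}.
\]
If $y\ge1/2$, then $s\ge1+4+2=7$. If $y<1/2$, the maximum is at least $1/(y(1-y))$: use its second entry when $x\le1-y$ and its first when $x>1-y$. Then
\[
s\ge1+\frac1y+\frac2{1-y}\ge4+2\sqrt2>6.8.
\]
So $s>6.8$ in both cases. If $z\ge1/6$, then $w_4\ge1.2$. If $z<1/6$, then $s\ge7$ by \eqref{eq:three}, and $w_4\ge1$. Either way $s+w_4\ge8$.

\smallskip
\emph{The factor $2k/7$ for $k\ge4$.} Let $\phi$ enumerate a four-element set $J\subseteq[1:k]$. Since $\hat R_j\ge R_{\phi(j)}$, Lemma~\ref{le:select} and the previous case give $\sum_{l\in J}\lambda_lR_l\le\frac87F(\lambda;Y)$. Averaging over $J$ gives $\frac4k\,\lambda\cdot R\le\frac87F(\lambda;Y)$. Theorem~\ref{th:main} is proved.\hfill$\blacksquare$

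\begin{remark}
The loss vanishes for widely separated weights, uniformly in $k$ and in the channel. Suppose $\lambda$ is positive and nondecreasing, and $\lambda_{l+2}\ge\sigma\lambda_l$ for all $l$, where $\sigma>1$. Then \eqref{eq:mu} gives $\lambda_m/\mu_m\le1+\frac1\sigma+\frac1{\sigma-1}$. Hence $\lambda\cdot R\le\frac{\sigma+1}{\sigma-1}F(\lambda;Y)$ for every less noisy $Y$ and $R\in\Cc(Y)$.
\end{remark}

We next ask when there is no loss at all. The converse in \cite{wn} conditions on one degraded sequence of virtual receivers. There is room for two such sequences, one on each side of a split of the block.

\section{The $k$-receiver doubly interleavable broadcast channel}

\begin{definition}\label{de:double}
A less noisy DM-BC is \emph{doubly interleavable} if there are virtual receivers $P_2\dg\cdots\dg P_k$ and $Q_2\dg\cdots\dg Q_k$ with the following property. For each $2\le l\le k$, one of the two assignments $(A,B)=(P_l,Q_l)$ and $(A,B)=(Q_l,P_l)$ satisfies
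\begin{itemize}
\item[(i)] $Y_{l-1}\succeq A\succeq Y_l\succeq B$;
\item[(ii)] $Y_{l-1}\dg A$ or $Y_{l-1}\dg B$;
\item[(iii)] $A\dg Y_l$ or $Y_l\dg B$.
\end{itemize}
\end{definition}

The assignment may change with $l$. The class includes the following less noisy channels.
\begin{enumerate}
\item Every interleavable channel. Take $P_l=V_{l-1}$ and $Q_l$ constant.
\item Every channel in which $Y_1,\dots,Y_{k-1}$ can be colored red and blue so that $Y_s\dg Y_t$ whenever $s<t$ and the two have the same color. Let $P_l$ and $Q_l$ be the first red and the first blue receiver among $Y_{l-1},\dots,Y_{k-1}$, or a constant if there is none. Choose $A=Y_{l-1}$, so that (i) and (ii) hold. For (iii), note that $B$ is constant if $l=k$. If $l<k$, then either $Y_l$ has the color of $A$, so that $A\dg Y_l$, or $B=Y_l$.
\item Every four-receiver channel with $Y_s\dg Y_t$ for some $s<t\le3$. This is a case of item 2.
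\item Every channel made up of binary erasure and binary symmetric receivers, in any number and any order. Color by type and use item 2.
\end{enumerate}

\begin{theorem}\label{th:double}
Every doubly interleavable less noisy DM-BC satisfies $\Cc(Y)=\Sc(Y)$.
\end{theorem}

We need a four-term inequality. When $G_2$ is constant, it is the comparison that underlies Lemma~1 of \cite{wn}.

\begin{lemma}\label{le:four}
Let $(U,X',X'')$ have any joint law. Let $G_1\succeq G_2$ be receivers with input $X'$ and let $H_1\succeq H_2$ be receivers with input $X''$, the two channels acting independently. If $G_1\dg G_2$ or $H_1\dg H_2$, then
\[
I(G_1;H_1|U)+I(G_2;H_2|U)\ge I(G_1;H_2|U)+I(G_2;H_1|U).
\]
\end{lemma}
\begin{IEEEproof}
By symmetry assume $G_1\dg G_2$. No term involves both $G_1$ and $G_2$, so we may generate $G_2$ from $G_1$. Then for $i=1,2$,
\[
I(G_1;H_i|U)-I(G_2;H_i|U)=I(G_1;H_i|U,G_2).
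\]
We have $(U,G_1,G_2)\to X''\to(H_1,H_2)$ and $H_1\succeq H_2$. So the right side is at least as large for $i=1$ as for $i=2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:double}]
By \eqref{eq:multi} and Remark~\ref{re:weights}, it suffices to prove
\begin{equation}\label{eq:sub}
F(\lambda;Y^n)\le F(\lambda;Y^{n-1})+F(\lambda;Y)
\end{equation}
for $n\ge2$ and positive nondecreasing $\lambda$. Split the input as $X'=X^{n-1}$ and $X''=X_n$. For a real or virtual receiver $G$, write $G'$ and $G''$ for its outputs on these two parts. The relations in Definition~\ref{de:double} hold on both parts.

Take a chain for $Y^n$. We may adjoin $X^n$ to $U_1$, as this lowers no rate. Realize each virtual sequence as physically degraded, with noise independent of everything else. Set $P_1=P_2$ and $Q_1=Q_2$, and let $P_{k+1},Q_{k+1}$ be constant. Then
\[
U_l'=(U_l,Q_l'',\dots,Q_k''),\qquad U_l''=(U_l,P_l',\dots,P_k')
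\]
are chains for the inputs $X'$ and $X''$, respectively. For $1\le l\le k+1$ define $c_l=I(P_l';Q_l''|U_l)\ge0$ and
\begin{align*}
D_l(G)&=H(G',G''|U_l)-H(G'|U_l')-H(G''|U_l'')\\
&=I(G';Q_l''|U_l)+I(P_l';G''|U_l)-I(G';G''|U_l).
\end{align*}
The second equality uses the physical degradedness of the two sequences.

Let $2\le l\le k$. By (i) and (ii), $Y_{l-1}$ is less noisy than both $P_l$ and $Q_l$, and one of these relations is a degradation. By (i) and (iii), $Y_l$ lies between $P_l$ and $Q_l$, and again one of the two relations is a degradation. Two applications of Lemma~\ref{le:four} give
\[
D_l(Y_{l-1})\le c_l\le D_l(Y_l).
\]
At the ends, $D_1(Y_1)=c_1=0$ because $U_1$ determines the input, and $D_{k+1}(Y_k)=-I(Y_k';Y_k'')\le0=c_{k+1}$. Therefore
\begin{align*}
&\sum_{l=1}^k\lambda_l\big[I(U_l;Y_l',Y_l''|U_{l+1})-I(U_l';Y_l'|U_{l+1}')-I(U_l'';Y_l''|U_{l+1}'')\big]\\
&\qquad=\sum_{l=1}^k\lambda_l\big[D_{l+1}(Y_l)-D_l(Y_l)\big]
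\le\sum_{l=1}^k\lambda_l(c_{l+1}-c_l)
=\sum_{l=2}^k(\lambda_{l-1}-\lambda_l)\,c_l\le0.
\end{align*}
This proves \eqref{eq:sub}.
\end{IEEEproof}

This proof does not use \eqref{eq:wn}, and it contains \eqref{eq:wn} as a special case.

\begin{remark}
The new class is strictly larger than the interleavable one, even for four distinct receivers with binary input. Let $Y_1,Y_2$ be erasure channels with erasure probabilities $0.891$ and $0.895$. Let $Y_3,Y_4$ be binary symmetric channels with crossover probabilities $0.34$ and $0.35$.

For a binary-input receiver $V$, let $\theta=\mathrm P(X=0|V)-\mathrm P(X=1|V)$ under a uniform input. When $\mathrm P(X=0)=(1+t)/2$, the second derivative of $I(X;V)$ in $t$ is $-\mathrm E[\theta^2/(1+t\theta)]$ in nats, with the expectation taken under the uniform input. The relation $G\succeq H$ says exactly that $I(X;G)-I(X;H)$ is concave in the input law. Thus $Y_2\succeq Y_3$ follows from $0.105/(1-t^2)\ge0.1024/(1-0.1024\,t^2)$. The channel is therefore less noisy, and it is doubly interleavable by item 4.

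Averaging over $\pm t$ shows that $\mathrm E[\theta^2/(1-t^2\theta^2)]$ is monotone in the less noisy order for each $0\le t<1$. Suppose that $Y_1\succeq V_1\succeq Y_2$ and $Y_3\succeq V_3\succeq Y_4$, and compare at $t=0$ and as $t\to1$.
\begin{itemize}
\item For $V_1$ we get $\mathrm E\theta^2\le0.109$ and $\mathrm P(|\theta|=1)\ge0.105$. By Cauchy--Schwarz, $\mathrm E|\theta|\le0.105+\sqrt{0.004}<0.169$.
\item For $V_3$ we get $\mathrm E\theta^2\ge0.09$ and $\mathrm E[\theta^2+\theta^4]\le0.1024/0.8976<0.1141$, so $\mathrm E\theta^4<0.0241$. H\"older's inequality $(\mathrm E\theta^2)^3\le(\mathrm E|\theta|)^2\,\mathrm E\theta^4$ gives $\mathrm E|\theta|>0.173$.
\end{itemize}
The quantity $\mathrm E|\theta|$ is the total variation distance between the two output laws, and degradation cannot increase it. So $V_1\dg V_3$ is impossible, and the channel is not interleavable.
\end{remark}

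\section{Conclusion}

For a less noisy DM-BC with private messages, the superposition region determines the capacity region to within a factor of $13/7$, whatever the number of receivers, and to within $8/7$ for four receivers. The two regions coincide for doubly interleavable channels. We have not determined the exact region of a general less noisy channel with $k\ge4$, and we do not claim that the constants in Theorem~\ref{th:main} are the smallest possible.

\end{document}
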